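# Augmenting the odd-edge-connectivity of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimum number of new edges, parallel edges being allowed, whose addition leaves a graph with no odd cut of size less than $k$. The parity of a cut is measured in the augmented graph. The answer is a min–max formula over laminar families, and an optimal augmentation can be found in strongly polynomial time. For odd $k\ge 3$, and for $k=1$ if the graph is connected, we solve the problem together with additional requirements given by any proper function. This extends Szigeti's theorem on symmetric parity families and, for connected graphs, Frank's theorem on local edge-connectivity augmentation. With vertex costs and with $k$ in the input, the problem is NP-hard.

*Keywords:* Odd-edge-connectivity; Edge-connectivity augmentation; Parity families; Proper functions

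## 1. Introduction

A graph is *odd-$k$-edge-connected* if each of its cuts of odd size has at least $k$ edges. This is a standard hypothesis in the theory of flows, see Zhang [16]. For instance, odd-7-edge-connected graphs have nowhere-zero 3-flows [10].

Szigeti [14] solved the edge-connectivity augmentation problem over a fixed symmetric parity family. He also observed that the sets of odd degree form such a family, and he used this to extend a splitting off theorem of Zhang. Together these results suggest a question: *how many edges must be added to a graph to make it odd-$k$-edge-connected?* The theorem of [14] does not answer it, because the family now depends on the new edges. One edge can repair a small odd cut by making it even, and the same edge can spoil a small even cut by making it odd.

We answer this question, allowing parallel edges (Theorem 5). The optimum is half the maximum size of a certain laminar family, rounded up, and it is attained by a matching on the vertices of odd degree. Our main result (Theorem 4) allows us to prescribe, in addition, lower bounds on all cuts by a proper function, provided that $k\ge3$ or the graph is connected. For connected graphs, its case $k=1$ contains the min–max theorems of Watanabe and Nakamura [15], Frank [4] and Szigeti [14].

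We know of no earlier work on this problem. The problem of removing *all* odd cuts has been studied for connected simple graphs [1,3]. Mohar and Škrekovski [12] bounded the number of edges needed to obtain a nowhere-zero flow. Splitting off theorems that respect odd cuts appear in [16,14,9]. We follow the scheme of Cai and Sun [2] and Frank [4]: join a new vertex to the graph by as few edges as possible, and then split it off. The second step is as in [14]. The new work lies in the first step, where we no longer have a fixed skew-supermodular function to cover.

Sections 2 and 3 contain definitions and tools. Section 4 carries out the first step for odd cuts alone, by a greedy algorithm, and Section 5 adds the proper function. The augmentation theorems are derived in Section 6. Section 7 shows that the version with vertex costs is NP-hard when $k$ is part of the input.

## 2. Definitions

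Graphs are undirected and may have parallel edges. Loops are discarded whenever they arise. Throughout, $k$ is an odd positive integer.

Let $H$ be a graph on $U$ and $X,Y\subseteq U$. We write $d_H(X,Y)$ for the number of edges between $X-Y$ and $Y-X$, and we put $d_H(X)=d_H(X,U-X)$ and $\overline d_H(X,Y)=d_H(X\cap Y,U-(X\cup Y))$. Then

$$d_H(X)+d_H(Y)=d_H(X\cap Y)+d_H(X\cup Y)+2d_H(X,Y),\tag{1}$$

$$d_H(X)+d_H(Y)=d_H(X-Y)+d_H(Y-X)+2\overline d_H(X,Y).\tag{2}$$

A set or a vertex is **odd** or **even** according to the parity of its degree $d_H$. Thus a set is odd if and only if it contains an odd number of odd vertices. A set **separates** two vertices if it contains exactly one of them, and $\lambda_H(u,v)$ is the minimum degree of a set separating $u$ and $v$. The **$t$-classes** of $H$ are the classes of the equivalence relation "$u=v$ or $\lambda_H(u,v)\ge t$".

Every graph has a **Gomory–Hu tree** [8]. This is a tree on $U$ in which each edge $xy$ has weight $\lambda_H(x,y)$, and the two sides of $xy$ in the tree have degree $\lambda_H(x,y)$ in $H$. The $t$-classes are the components that remain when the tree edges of weight less than $t$ are deleted.

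A function $R:2^U\to\mathbb Z_+$ is **proper** [7,6] if $R(\emptyset)=0$, $R(X)=R(U-X)$ for all $X$, and $R(X\cup Y)\le\max\{R(X),R(Y)\}$ for all disjoint $X,Y$. The maximum of two proper functions is proper. One example is $R(X)=\max\{r(u,v):u\in X,\ v\notin X\}$, where $r$ is a symmetric local edge-connectivity requirement. Another is a multiple of the indicator function of a symmetric parity family, such as the family of odd sets of a graph.

Given a proper function $R$, an integer $a\ge 0$ is **forbidden** for $X$ if $a<R(X)$, or if $a$ is odd and $a<k$. If $a$ is not forbidden, then neither is $a+2$. The graph $H$ is **feasible** if there is no set $X$ for which $d_H(X)$ is forbidden. Increasing by one each value of $R$ that is odd and less than $k$ keeps $R$ proper and does not change the forbidden numbers. So we always assume that

$$R(X)\text{ is even whenever }R(X)<k.\tag{3}$$

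Let $\rho_H(X)=\max\{R(X),k-1\}$ if $X$ is odd in $H$, and $\rho_H(X)=R(X)$ otherwise. Let $h_H=d_H-\rho_H$. Then $\rho_H$ is proper, and $H$ is feasible if and only if $h_H\ge0$. A set $X$ is **tight** if $d_H(X)=R(X)$. By (3), this is equivalent to $h_H(X)=0$.

Let $G$ be a graph on $V$ or on $V+s$. A sequence $X_1,\dots,X_p$ of non-empty subsets of $V$, with repetitions allowed, is **forcing** if

- (i) for $i<j$, either $X_i\subseteq X_j$ or $X_i\cap X_j=\emptyset$, and
- (ii) for each $j$, the number $d_G(X_j)+|\{i<j:X_i\subseteq X_j\}|$ is forbidden for $X_j$.

A laminar family $\mathcal L$ of non-empty subsets of $V$ is **$k$-forcing** if

$$d_G(X)+|\{Y\in\mathcal L:Y\subsetneq X\}|\quad\text{is odd and less than }k\text{ for all }X\in\mathcal L.$$

A $k$-forcing family, listed by increasing size, is a forcing sequence for every $R$. If $R=0$, then no two consecutive integers are forbidden, so the terms of a forcing sequence are distinct and form a $k$-forcing family.

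Finally, let $G$ be a graph on $V+s$. For $m:V\to\mathbb Z_+$, the graph $G^m$ is obtained by adding $m(v)$ edges $sv$ for each $v\in V$. We write $G^S$ if $m$ is the characteristic vector of $S$. For $\emptyset\ne Z\subseteq V$, the graph $G/Z$ is obtained by contracting $Z$, and $G_Z$ is obtained by contracting $(V+s)-Z$ into $s$. Vertex sets of these graphs are identified with their preimages, so a proper function on $V+s$ induces proper functions on them.

## 3. Preliminaries

The first claim comes from the known fact that proper functions are skew-supermodular [6].

**Claim 1.** *For any two vertex sets $X,Y$ of a graph $H$, at least one of the following holds:*

$$h_H(X)+h_H(Y)\ge h_H(X\cap Y)+h_H(X\cup Y)+2d_H(X,Y),\tag{4}$$

$$h_H(X)+h_H(Y)\ge h_H(X-Y)+h_H(Y-X)+2\overline d_H(X,Y).\tag{5}$$

**Proof.** Write $\rho=\rho_H$. Since $\rho$ is proper,
$$\rho(X)\le\max\{\rho(X\cap Y),\rho(X-Y)\}\quad\text{and}\quad\rho(X)\le\max\{\rho(X\cup Y),\rho(Y-X)\},$$
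and the same holds with $X$ and $Y$ exchanged. Consider the smallest of the four values on the right. If it is $\rho(X-Y)$ or $\rho(Y-X)$, then $\rho(X)+\rho(Y)\le\rho(X\cap Y)+\rho(X\cup Y)$, and (1) gives (4). Otherwise $\rho(X)+\rho(Y)\le\rho(X-Y)+\rho(Y-X)$, and (2) gives (5). □

The next lemma is essentially Lemma 2 of [14]. The argument goes back to Padberg and Rao [13].

**Lemma 1.** *Let $H$ be a graph on $U$, and let $\rho$ be a proper function on $W\subseteq U$ with $d_H(A)\ge\rho(A\cap W)$ for all $A\subseteq U$. Then each $X\subseteq W$ with $\rho(X)>0$ separates two vertices $x,y\in W$ with $\lambda_H(x,y)\ge\rho(X)$.*

**Proof.** Let $t=\rho(X)$ and let $C$ be a $t$-class. The edges of a Gomory–Hu tree that leave $C$ give a partition of $U-C$ into sets of degree less than $t$. Hence $\rho(C\cap W)=\rho(W-C)<t$. It follows that $X$ is not a union of sets of the form $C\cap W$, so some $t$-class meets both $X$ and $W-X$. □

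Applying Lemma 1 with $W=U$, first to $k$ times the indicator function of the odd sets and then to $R$, we obtain the following.

**Claim 2.** *In a feasible graph $H$, each odd set separates two vertices of the same $k$-class, and each set $X$ with $R(X)>0$ separates two vertices $x,y$ with $\lambda_H(x,y)\ge R(X)$. In particular, if $X$ is a union of $k$-classes, then $X$ is even and $R(X)<k$.* □

Forcing sequences provide the lower bound.

**Lemma 2.** *Let $G$ be a graph on $V+s$ with a forcing sequence $X_1,\dots,X_p$. If $G^m$ is feasible, then $m(V)\ge p$.*

**Proof.** Let $n_j=|\{i\le j:X_i\subseteq X_j\}|$. We show by induction that $m(X_j)\ge n_j$. Consider the terms before the $j$th that are contained in $X_j$, and take the last occurrence of each maximal set among them. By (i), these sets are disjoint and their numbers $n_i$ add up to $n_j-1$. So $m(X_j)\ge n_j-1$. Equality is impossible by (ii), since $d_G(X_j)+m(X_j)$ is not forbidden. Summing in the same way over the maximal sets of the whole sequence gives $m(V)\ge p$. □

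## 4. A greedy extension

If we join $s$ to all odd vertices of $V$, then no odd cut is left. We shall delete these edges in pairs, and the following lemma tells us in which order.

**Lemma 3.** *Let $G$ be a graph on $V+s$, let $S,X\subseteq V$ and $H=G^S$. Suppose that $d_H(X)\le k$ and that $u,v\in S\cap X$ are distinct vertices with $\lambda_H(u,v)\ge k$. Then $\lambda_G(u,v)>\lambda_G(x,y)$ for all $x\in X$ and $y\notin X$.*

**Proof.** Let $A\subseteq V+s$ separate $u$ and $v$ with $d_G(A)=\lambda_G(u,v)$. By taking the complement if necessary, we may assume that $y\notin A$. The set $A\cap X$ contains exactly one of $u$ and $v$, so
$$d_G(A\cap X)\ge k-|S\cap A\cap X|>k-|S\cap X|\ge d_G(X).$$
By (1), $d_G(A)>d_G(A\cup X)\ge\lambda_G(x,y)$. □

**Theorem 1.** *Let $G$ be a graph on $V+s$ and let $T$ be the set of its odd vertices in $V$. Then there exist $S\subseteq T$ and a $k$-forcing family $\mathcal L$ such that $G^S$ is odd-$k$-edge-connected and $|S|=|\mathcal L|$.*

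**Proof.** Start with $S=T$, so that $G^S$ has no odd set, and proceed as follows.

1. While $S$ contains two vertices of the same $k$-class of the current graph $G^S$, choose such a pair $u,v$ with $\lambda_G(u,v)$ maximum, and delete both from $S$.
2. If a vertex of $S$ is now in the $k$-class of $s$, delete it from $S$.

The graph $G^S$ only loses edges, so a pair chosen in Step 1 was a candidate in all earlier iterations. Hence the values $\lambda_G(u,v)$ of the deleted pairs form a non-increasing sequence.

We show that $G^S$ remains odd-$k$-edge-connected. Suppose that it first loses this property when a pair $u,v$ is deleted. Let $H$ be the graph before this deletion, and let $X\subseteq V$ have odd degree at most $k-2$ after it. Then $X$ contains $u$ or $v$. A set separating $u$ and $v$ still has degree at least $k-1$, so $X$ contains both, and $d_H(X)=k$. The odd vertices of $H$ in $V$ are exactly the vertices of the pairs deleted earlier. Since $X$ is odd in $H$, it separates one of these pairs, say $x,y$. Lemma 3 gives $\lambda_G(u,v)>\lambda_G(x,y)$, a contradiction. In Step 2, each set whose degree changes is left with degree at least $k-1$, so the property is kept there too.

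Now let $H=G^S$ be the final graph. The vertices of $S+s$ lie in different $k$-classes of $H$. Take a Gomory–Hu tree of $H$. For $v\in S$, let $e_v$ be the first edge of weight less than $k$ on the tree path from $v$ to $s$, and let $X_v$ be the side of $e_v$ that contains $v$. The end of $e_v$ in $X_v$ belongs to the $k$-class of $v$, so the edges $e_v$ are distinct. Hence $\mathcal L=\{X_v:v\in S\}$ is a laminar family of size $|S|$. For $u,v\in S$ we have $X_u\subseteq X_v$ if and only if $u\in X_v$. Thus
$$d_G(X_v)+|\{Y\in\mathcal L:Y\subsetneq X_v\}|=d_G(X_v)+|S\cap X_v|-1=d_H(X_v)-1.$$
Since $d_H(X_v)$ is less than $k$, it is even. So $\mathcal L$ is $k$-forcing. □

## 5. Proper requirements

In this section $R$ is a proper function on $V+s$. We extend Theorem 1 by contracting tight sets.

**Claim 3.** *Let $H$ be a graph on $V+s$ and let $Z\subseteq V$ be a non-empty tight set. If $H/Z$ and $H_Z$ are feasible, then so is $H$.*

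**Proof.** Let $X\subseteq V$. The sets $X\cap Z$ and $Z-X$ belong to $H_Z$, and the sets $X\cup Z$ and $X-Z$ belong to $H/Z$. Since $h_H(Z)=0$, Claim 1 gives $h_H(X)\ge0$. □

To apply Claim 3, we must keep further edges away from the contracted vertex. By **moving** an edge $sz$ to $w$ we mean replacing it by $sw$. Moving it to $s$ means deleting it.

**Lemma 4.** *Let $H$ be a feasible graph on $V+s$ and let $z\in V$. Suppose that $j:=d_H(z)-R(z)\ge1$ and that $H$ has at least $j$ edges $sz$. Then one or two edges $sz$, but not more than $j$, can be moved to some $w\in(V+s)-z$ so that the graph remains feasible.*

**Proof.** Suppose first that $z$ lies in a tight subset of $V$, and let $Z$ be a minimal one. A move that keeps $H_Z$ feasible has $w\in Z$, because $Z$ is tight. The same move in $H$ does not change $H/Z$, so it keeps $H$ feasible by Claim 3. We may therefore replace $H$ by $H_Z$. So in all cases we may assume that

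$$\text{no proper subset of }V\text{ that contains }z\text{ is tight.}\tag{6}$$

We omit the subscript $H$, and we suppose that no move as in the lemma exists.

Let $w\ne z$ be in the $k$-class of $z$, and move one edge to $w$. Each set whose degree changes has degree at least $k-1$ afterwards. So feasibility can be lost only at a tight subset of $V$ that contains $z$ but not $w$. By (6),

$$\text{if }w\ne z\text{ is in the }k\text{-class of }z,\text{ then }w=s\text{ and }V\text{ is tight.}\tag{7}$$

Call $X\subseteq V$ *dangerous* if $z\in X$ and $h(X)\le1$. Let $X_1,\dots,X_t$ be the minimal dangerous sets. We claim that $t\ge1$ and $\bigcap X_i=\{z\}$. If $j=1$, this holds because $\{z\}$ is dangerous, and then $t=1$. If $j\ge2$, note that moving two edges does not change $\rho$. We could therefore delete two edges if there were no dangerous set, and we could move two edges to any vertex of $\bigcap X_i-z$. This proves the claim.

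If some $X_i$ were tight, then (6) would give $X_i=V$, so $t=1$ and $V=\{z\}$. But $\{z\}$ is not tight. Hence $h(X_i)=1$ for all $i$.

Let $Y_i=V-X_i$. Suppose that $i\ne l$. Then $j\ge2$, so $\overline d(X_i,X_l)\ge2$ and (5) fails for $X_i,X_l$. Thus (4) holds. By minimality $h(X_i\cap X_l)\ge2$, so $d(X_i,X_l)=0$ and $X_i\cup X_l$ is tight. By (6), $X_i\cup X_l=V$. It follows, for $t=1$ as well, that the sets $Y_i$ are disjoint, their union is $V-z$, and

$$\text{each edge leaving }Y_i\text{ ends in }z\text{ or in }s.\tag{8}$$

Choose the numbering so that $d(Y_1,z)$ is maximum. There are $x\in X_1$ and $y\notin X_1$ with
$$\lambda(x,y)\ge\max\{k,\ d(X_1)-1\}.$$
Indeed, if $\rho(X_1)\ge k$, then $R(X_1)=\rho(X_1)=d(X_1)-1$. Otherwise $\rho(X_1)$ is even by (3), so $d(X_1)$ is odd and at most $k$. Claim 2 applies in both cases.

If $x\in Y_l$ for some $l\ne1$, then $Y_l$ separates $x$ and $y$, and $d(z,s)\ge j\ge 2$. By (8),
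$$\lambda(x,y)\le d(Y_l,z)+d(Y_l,s)\le d(Y_1,z)+d(Y_l,s)\le d(X_1)-d(z,s)\le d(X_1)-2,$$
a contradiction. So $x=z$. By (7), the $k$-class of $z$ is $\{z,s\}$, and $R(V)=d(V)\ge k$.

Each $v\in Y_1$ therefore lies in a set $A\subseteq V-z$ with $d(A)<k$. By (8), $d(A\cap Y_1)\le d(A)<k$, so the $k$-class of $v$ is contained in $Y_1$. By Claim 2, $Y_1$ is even and $R(Y_1)<k$. Since $R$ is proper,
$$R(V)\le\max\{R(X_1),R(Y_1)\}\quad\text{and}\quad R(X_1)=R(Y_1+s)\le\max\{R(Y_1),R(V)\}.$$
Hence $R(X_1)=R(V)\ge k$, and $d(X_1)=R(X_1)+1=d(V)+1$. But $X_1$ and $V$ have the same parity, because $Y_1$ is even. This contradiction proves the lemma. □

**Theorem 2.** *Let $G$ be a graph on $V+s$ and $R$ a proper function on $V+s$. Then the minimum of $m(V)$ over all $m$ for which $G^m$ is feasible equals the maximum length of a forcing sequence.*

**Proof.** By Lemma 2, it suffices to find a feasible $G^m$ and a forcing sequence of length at least $m(V)$. We use induction on $|V|+|\{v\in V:d_G(v)<R(v)\}|$.

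Take $S$ and $\mathcal L$ from Theorem 1. If $G^S$ is feasible, we are done. Otherwise let $Z\subseteq V$ be a minimal set with $d_{G^S}(Z)<R(Z)$, and let $H=(G^S)_Z$. Then $H$ is odd-$k$-edge-connected, and $d_H(X)\ge R(X)$ for all $X\subsetneq Z$.

We first make $H$ feasible by adding $R(Z)-d_H(Z)$ edges between $s$ and a single vertex $x\in Z$. If $R(Z)<k$, then both $R(Z)$ and $d_H(Z)$ are even. No parity changes, so any $x$ will do.

If $R(Z)\ge k$, it suffices to choose a vertex $x$ that lies in no proper subset of $Z$ of degree less than $k$ in $H$. Suppose that there is no such vertex, and take a cover of $Z$ by such subsets with the smallest total size. If two members $A,B$ intersect, then by (2) we can replace $A$ by $A-B$ or $B$ by $B-A$. So the cover is a partition. Each member $A$ has $R(A)\le d_H(A)<k$, and hence $R(Z)<k$, a contradiction.

We have obtained a vector $m_1$, supported on $Z$, such that $(G^{m_1})_Z$ is feasible and
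$$m_1(Z)=q:=R(Z)-d_G(Z).$$
Let $G'=G^{m_1}/Z$, and let $z$ be the contracted vertex. Then $d_{G'}(z)=R(z)$, so the induction parameter has decreased, even if $|Z|=1$. Take a vector $m'$ and a forcing sequence for $G'$ by induction. While $m'(z)>0$, apply Lemma 4 to $(G')^{m'}$ with $j=m'(z)$. This does not increase the sum of $m'$, so we may assume that $m'(z)=0$.

Let $m=m_1+m'$. The set $Z$ is tight in $G^m$, so $G^m$ is feasible by Claim 3. Consider the sequence that consists of $q$ copies of $Z$, followed by the forcing sequence of $G'$. It satisfies (i). The numbers in (ii) for the copies of $Z$ are $d_G(Z),\dots,R(Z)-1$, which are forbidden. For a later term $X$, we have $d_{G'}(X)=d_G(X)+q$ if $Z\subseteq X$, and $d_{G'}(X)=d_G(X)$ otherwise, so its number in (ii) is unchanged. Thus the sequence is forcing for $G$, and its length is at least $m(V)$. □

## 6. Augmentation

*Splitting off* two edges $su,sv$ means replacing them by the edge $uv$. We use the following theorem in the same way as [14] does.

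**Theorem 3** (*Mader [11]*). *Let $H$ be a graph on $V+s$ such that $d_H(s)$ is positive and even, and no cut edge is incident to $s$. Then two edges at $s$ can be split off without changing $\lambda_H(x,y)$ for any $x,y\in V$.*

We can now prove the main result.

**Theorem 4.** *Let $G$ be a graph on $V$, $R$ a proper function on $V$ and $k$ an odd positive integer. Suppose that $k\ge3$ or that $G$ is connected. Then at most $\gamma$ edges can be added to $G$ so that the resulting graph $G'$ is odd-$k$-edge-connected and satisfies $d_{G'}(X)\ge R(X)$ for all $X\subseteq V$, if and only if every forcing sequence has length at most $2\gamma$.*

**Proof.** Add an isolated vertex $s$ to $G$, and put $R(X+s)=R(X)$ for $X\subseteq V$. Then $R$ is proper on $V+s$.

Suppose that $G+F$ is feasible, where $F$ is a set of at most $\gamma$ edges on $V$. Let $m(v)=d_F(v)$. For $X\subseteq V$, the number $d_G(X)+m(X)$ exceeds $d_{G+F}(X)$ by twice the number of edges of $F$ inside $X$. Hence

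$$d_G(X)+m(X)\text{ is not forbidden for }X.\tag{9}$$

So $G^m$ is feasible, and by Lemma 2 every forcing sequence has length at most $m(V)\le2\gamma$.

Conversely, suppose that the condition holds. Theorem 2 gives a feasible graph $H=G^m$ with $d_H(s)\le2\gamma$. If $s$ is odd, then by Claim 2 its $k$-class contains another odd vertex $x$, and we add an edge $sx$. This changes only sets of degree at least $k$, and it increases their degrees. So we may assume that $d_H(s)$ is even and at most $2\gamma$.

Suppose that $d_H(s)>0$. No cut edge is incident to $s$: this is clear if $G$ is connected on $V$, and for $k\ge3$ a feasible graph has no cut edge at all. Split off the pair given by Theorem 3. This changes no parity. Since $s$ is even, $\rho_H(A)=\rho_H(A-s)$ for all $A$, so Lemma 1 applies to $\rho_H$ with $W=V$. Thus each $X\subseteq V$ with $\rho_H(X)>0$ separates two vertices $x,y\in V$ with $\lambda_H(x,y)\ge\rho_H(X)$. This value is preserved, so the new graph is feasible. We repeat the argument until $s$ is isolated, and we obtain at most $\gamma$ new edges on $V$. □

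If $k=1$, then the maximum length of a forcing sequence is the maximum of $\sum(R(X_i)-d_G(X_i))$ over the subpartitions of $V$. This gives the theorems of [15,4,14] for connected graphs. If $k\ge3$ and $R=\ell$ on all non-empty proper subsets of $V$, we obtain the minimum number of edges that make a graph both $\ell$-edge-connected and odd-$k$-edge-connected.

If $R$ is given by an oracle, the proof yields an algorithm that is polynomial in the size of the input and in the maximum value of $R$. Indeed, the proof of Lemma 1 shows that feasibility need only be checked on the cuts of a Gomory–Hu tree. With this test, a minimal violated set $Z$ is found by examining the graphs $H_{Z-v}$, and the vertex $x$, the moves and the splittings are found by trial. The induction in Theorem 2 has at most $2|V|$ rounds.

For $R=0$ we can say more.

**Theorem 5.** *Let $G$ be a graph and let $k\ge3$ be odd. The minimum number of edges whose addition makes $G$ odd-$k$-edge-connected is*
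$$\max\left\{\left\lceil|\mathcal L|/2\right\rceil:\ \mathcal L\text{ is a }k\text{-forcing laminar family}\right\}.$$
*Some optimal set of new edges is a matching on odd vertices of $G$. Such a matching and an optimal family can be found in strongly polynomial time.*

**Proof.** The formula is Theorem 4 for $R=0$. In its proof we may take $H=G^S$, with $S\subseteq T$ given by Theorem 1. If $|S|$ is odd, then the additional neighbour $x$ of $s$ is odd in $H$, so $x\in T-S$. Hence $s$ is joined by single edges to distinct vertices of $T$, and splitting off produces a matching. The greedy algorithm, the family $\mathcal L$ and the at most $|V|/2$ splittings require a number of maximum flow computations that is polynomial in $|V|$. □

**Example.** If $G$ is a single edge, then one new edge suffices for every $k$, whereas raising the odd cut of $G$ to size $k$ takes $k-1$ edges. So the formula of [14] can be far above the optimum.

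On the other hand, counting disjoint small odd sets gives a bound that can be far below it. Let $a$ be odd and $k=2a+1$. Take a path $v_1,\dots,v_{2a}$ in which $v_iv_{i+1}$ has multiplicity $a$ for odd $i$ and $a+1$ for even $i$. Every odd set of degree less than $k$ is an initial or a final segment, so at most two such sets are disjoint. However, the initial and final segments with $1,\dots,a$ vertices form a $k$-forcing family of size $2a$. Hence $a$ new edges are needed.

## 7. Vertex costs

Frank [4] showed that edge-connectivity augmentation remains polynomially solvable if a new edge $uv$ costs $c(u)+c(v)$, where $c$ is a non-negative function on the vertices. Unless P = NP, this does not extend to odd cuts.

**Theorem 6.** *Given a graph $G$ on $V$, an odd integer $k$ and $c:V\to\mathbb Z_+$, it is NP-hard to find the minimum cost of a set of new edges that makes $G$ odd-$k$-edge-connected, even if all numbers are written in unary.*

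**Proof.** We reduce from the vertex cover problem in cubic graphs [5, Problem GT20]. Let $Q=(A,B)$ be a cubic graph with $n$ vertices and vertex cover number $\tau$. Put
$$M=2n+2,\qquad N=M|B|,\qquad k=N+3M+1.$$
The vertex set of $G$ consists of $A$, $B$, two vertices $v$ and $r$, and a set $P_a$ of $|B|$ further vertices for each $a\in A$. The edges are as follows.

- Each $a\in A$ is joined to $r$ by one edge, and to each vertex of $P_a$ by $M$ edges.
- Each $e\in B$ is joined by $M$ edges to $v$ and to each of its two ends in $A$.
- The vertices $v$ and $r$ are joined by $3M+1$ edges.

The vertices of $A+v$ have degree $k$, and the vertices of $B$ and of the sets $P_a$ are even. Let $c$ be $0$ at $r$, $1$ on the sets $P_a$, $N-1$ on $A$, and $nN+1$ on $B+v$. We show that the minimum cost is $n(N-1)+\tau$.

Let $C$ be a minimum vertex cover. Add one edge from $r$ to each $a\in A-C$. For each $a\in C$, add $M$ edges from $r$ to each vertex of $P_a$. The cost is $n(N-1)+\tau$, and all odd vertices now lie in $C+v+r$. Each $a\in C$ has $k$ edge-disjoint paths to $r$: one is an edge, $N$ pass through $P_a$, and $3M$ pass through $B$ and $v$. The same holds for $v$: there are $3M+1$ edges, and for each $e\in B$ there are $M$ paths through $e$, an end $a\in C$ of $e$, and $P_a$. So all odd vertices lie in one $k$-class, and the graph is odd-$k$-edge-connected.

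Now let $F$ be an optimal solution and let $m(u)=d_F(u)$ for all $u$. Its cost is at most $nN$, so $m=0$ on $B+v$. Let $a\in A$ and suppose that $m(a)=0$. If $m(u)$ is odd for some $u\in P_a$, then (9) gives $m(u)\ge k-M>N$. Otherwise (9), applied to $P_a+a$, gives $m(P_a)\ge k-(3M+1)=N$. It follows that the cost paid on $P_a+a$ is at least $N$, unless $m(a)=1$ and $m(P_a)=0$, in which case it is $N-1$.

Let $I$ be the set of vertices $a$ of this exceptional kind, and let $b$ be the number of edges of $Q$ inside $I$. Let $X$ consist of $v$, the sets $P_a+a$ for $a\in I$, and the members of $B$ that have an end in $I$. Then
$$d_G(X)+m(X)=3M+1+M(|B|-b)+2|I|=k+2|I|-Mb.$$
This number is odd, so by (9) it is at least $k$. Since $M>2|I|$, we get $b=0$. Thus $A-I$ is a vertex cover, and the cost of $F$ is at least $n(N-1)+\tau$. □
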